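# Deep Network Approximation in Terms of Intrinsic Parameters: A Proof Without Bit Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network can approximate every continuous function on $[0,1]^d$ even when almost all of its parameters are fixed in advance. Shen, Yang, and Zhang proved that $n+2$ target-dependent parameters give an $L^p$ error of at most $\omega_f(\sqrt d\,2^{-n})+2^{-n+2}\omega_f(\sqrt d)$, with explicit bounds on the fixed part of the network. Their proof encodes the binary digits of sampled values, recovers each digit exactly, and reassembles the values. We give a short proof of the same theorem, with the same constants, that uses no digits. One orbit of the tent map passes near all the sampled values, and multiplying its starting point by a power of $1/2$ selects the value to be read. The resulting networks satisfy smaller size bounds and have three target-dependent parameters for every $n$. The same orbit also proves their two uniform approximation theorems, without median or multiplication networks.

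## 1. Introduction

Accurate approximation by neural networks takes many parameters, and it is natural to ask how many of them have to change when the target function $f$ changes. Shen, Yang, and Zhang (2022), cited below as SYZ, call the parameters that depend on $f$ **intrinsic**. Their main theorem concerns the architecture
$$
s\cdot(\phi_2\circ\mathcal L\circ\phi_1)+b,\qquad \mathcal L(t)=(a_1t,\dots,a_nt).
$$
The inner function $\phi_1$ and the outer function $\phi_2$ are fixed ReLU networks, and only $s,b,a_1,\dots,a_n$ are intrinsic.

This paper gives a simpler proof of that theorem. Let $\sigma$ be the ReLU and $T^k$ the $k$-th iterate of the tent map. Cut $[0,1]^d$ into equal cubes $Q_1,\dots,Q_J$, and let $\rho_Q$ be the $\ell^1$-distance to a cube $Q$. The whole construction is
$$
\phi_1(\boldsymbol x)=\sum_{j=1}^J\sigma\big(2^{-nj}-\Lambda\rho_{Q_j}(\boldsymbol x)\big),\qquad
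\mathcal L(t)=\big(\tfrac v4t,0,\dots,0\big),\qquad
\phi_2(\boldsymbol z)=T^{nJ}(4z_1),
\tag{1}
$$
where $\Lambda$ is a large constant and only $v\in[0,1]$ depends on $f$.

On most of $Q_j$, the tent map receives the input $2^{-nj}v$. It spends $nj$ steps doubling this number back to $v$, so the output is $T^{n(J-j)}(v)$. We choose $v$, by taking successive preimages, so that these $J$ outputs are close to the normalized values of $f$ on the $J$ cubes.

The contributions are the following.

- We prove the main theorem of SYZ (Theorem 2.1 below) in full, using (1) and one elementary lemma. No outside result on networks is used.
- The proof needs only three intrinsic parameters, and its bound on the size of $\phi_2$ is smaller than the stated one by a factor of $2^{d+2}$.
- We derive the other two theorems of SYZ (Theorems 2.2 and 2.3) from the same lemma.

Section 2 states the theorems, compares the proofs, and reviews related work. Section 3 concludes. Complete proofs are in Appendix A, where Sections A.1 and A.2 contain everything needed for the main theorem.

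## 2. Main results and further interpretation

We first state the three theorems, numbered as in SYZ, and then explain where the simplification comes from.

### 2.1 Main results

Write $\mathcal H_W(d_1,d_2)$ for the set of maps $\mathbb R^{d_1}\to\mathbb R^{d_2}$ realized by ReLU networks with at most $W$ parameters. For $f\in C([0,1]^d)$, put
$$
\omega_f(r)=\sup\big\{|f(\boldsymbol x)-f(\boldsymbol y)|:\ \boldsymbol x,\boldsymbol y\in[0,1]^d,\ \|\boldsymbol x-\boldsymbol y\|_2\le r\big\}
$$
and
$$
s=2\omega_f(\sqrt d),\qquad b=f(\boldsymbol 0)-\omega_f(\sqrt d).
\tag{2}
$$

**Theorem 2.1.** *Let $n\in\mathbb N^+$ and $p\in[1,\infty)$. There are $\phi_1\in\mathcal H_{2^{dn+4}}(d,1)$ and $\phi_2\in\mathcal H_{2^{dn+5}n}(n,1)$ with the following property. Every $f\in C([0,1]^d)$ admits $a_1,\dots,a_n\in[0,\frac13)$ such that, with $\mathcal L(t)=(a_1t,\dots,a_nt)$ and $s,b$ as in (2),*
$$
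\big\|s\cdot(\phi_2\circ\mathcal L\circ\phi_1)+b-f\big\|_{L^p([0,1]^d)}\le\omega_f(\sqrt d\,2^{-n})+2^{-n+2}\omega_f(\sqrt d).
$$

Our proof gives somewhat more. One can always take $a_2=\dots=a_n=0$, and the two networks need at most $3(d+1)^2\,2^{d(n-1)}$ and $8n\,2^{d(n-1)}$ parameters, respectively.

With a vector-valued inner function, the same error bound holds uniformly.

**Theorem 2.2.** *Let $n\in\mathbb N^+$. There are $\boldsymbol\phi_1\in\mathcal H_{3^d2^{dn+5}}(d,3^d)$ and $\phi_2\in\mathcal H_{3^d2^{dn+8}n}(3^dn,1)$ with the following property. Every $f\in C([0,1]^d)$ admits $a_1,\dots,a_n\in[0,\frac13)$ such that*
$$
\big\|s\cdot(\phi_2\circ\mathcal L\circ\boldsymbol\phi_1)+b-f\big\|_{L^\infty([0,1]^d)}\le\omega_f(\sqrt d\,2^{-n})+2^{-n+2}\omega_f(\sqrt d).
$$
*Here $s,b$ are as in (2), and $\mathcal L:\mathbb R^{3^d}\to\mathbb R^{3^dn}$ applies $t\mapsto(a_1t,\dots,a_nt)$ to each coordinate.*

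On a Hölder class, three intrinsic parameters reach any prescribed uniform accuracy.

**Theorem 2.3.** *Let $\varepsilon,\lambda>0$ and $\alpha\in(0,1]$. There is a ReLU network $\phi:\mathbb R^{d+1}\to\mathbb R$ with the following property. Whenever $\omega_f(r)\le\lambda r^\alpha$ for all $r\ge0$, there are $s\ge0$, $w\in[0,1)$, and $b\in\mathbb R$ such that $|s\phi(\boldsymbol x,w)+b-f(\boldsymbol x)|\le\varepsilon$ on $[0,1]^d$.*

### 2.2 Further interpretation

#### 2.2.1 Comparison with the original proof

SYZ deduce Theorem 2.1 from a chain of three auxiliary results: their Theorem A.1, Proposition B.1, and Lemma B.2. We keep their normalization, their grid with a thin exceptional set, their use of the tent map, and their idea of giving the inner function geometrically spaced values. The other components change as follows.

| Task | SYZ | This paper |
|---|---|---|
| Locate the cube | $d$ staircases, an index bijection, and a lookup network for $j\mapsto4^j$ | one sum of plateaus |
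| Store the samples | round to $n$ bits, regroup by bit position, and write $n$ numbers in base $4$ | take successive preimages |
| Read a sample | run $n$ sawtooth networks, separate each digit from its head and tail, threshold, and recombine | apply $T(t/2)=t$ |
| Theorem 2.2 | $3^d$ shifted copies and a cited lemma on iterated medians | one maximum |
| Theorem 2.3 | a second encoding, a floor network, and a cited multiplication network | the same maximum |

The main saving comes from never recovering anything exactly. The orbit point that represents one sample also depends on other samples, but they move it only within an interval of length $2^{-n}$. The theorem already allows this error, so the network does not have to remove it.

A second saving comes from sampling at the centers of the cubes. This gives the required accuracy with $2^d$ times fewer cubes than sampling at vertices, which leaves enough parameters to give each cube its own plateau.

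The original proof of Theorem 2.2 chooses a shift $\delta$ from the modulus of continuity of the target, and $\delta$ enters the inner network. As written, that network therefore depends on $f$. Our proof makes no such choice and gives the independence that the statement asserts.

Both proofs need intrinsic parameters of high precision. We concentrate the information in one coefficient, whereas SYZ spread it over $n$. None of the three theorems restricts the precision.

#### 2.2.2 Related work

The tools used here are known. Bit extraction, the method of the original proof, goes back to Bartlett, Maiorov, and Meir (1998). Telgarsky (2016) used iterated tent maps to obtain exponentially many oscillations from narrow networks.

The closest antecedent of our argument is due to Piantadosi (2018), who fitted arbitrary finite data by one orbit of the logistic map; see also Boué (2019). Their parameter is built by concatenating binary expansions. Lemma A.1 is the tent-map form of their observation, and its proof is the standard interval-covering argument of one-dimensional dynamics, as in Li and Yorke (1975). Zhang, Shen, and Yang (2022) fit finitely many values with a triangle-wave activation by a density argument. In our setting the number of teeth must also be controlled, since the size of $\phi_2$ is prescribed.

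Plateau functions are a standard device in network approximation. The maximum in our uniform construction is a variant of the extension formula of McShane (1934), and we evaluate it by a running maximum as in Hanin (2017).

Several recent papers treat neighboring questions. Zhang (2026) obtains sharp rates when the weights depend affinely on a latent vector. Huang, Pang, and Ye (2026) obtain sharp uniform rates for a recurrent ReLU layer with one target-dependent bias, using a digit decoder and a running maximum of cones. They also give a qualitative construction in which tent-map orbits encode cone centers and firing times, which is close in spirit to our Proposition A.2. Nagler (2026) simplifies digit extraction and median smoothing while retaining both.

Thus we do not claim that storing a function in one parameter is new. Our contribution is the short derivation, through (1), of the theorem of SYZ with its exact architecture and constants. The only earlier proof of that statement known to us is the original one.

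## 3. Conclusion

The main theorem of SYZ rests on two properties of the tent map: $T^n$ maps every dyadic interval of length $2^{-n}$ onto $[0,1]$, and $T(t/2)=t$. The first stores the samples in one orbit. The second lets a scalar inner function choose which sample is returned. Making that choice with a maximum gives the uniform results.

## Appendix A. Proofs of main theorems

After fixing notation, we prove the three theorems in order.

### A.1 Notations

- Let $\sigma(t)=\max\{t,0\}$. The tent map is $T(t)=2\sigma(t)-4\sigma(t-\frac12)$. It equals $2t$ on $[0,\frac12]$ and $2-2t$ on $[\frac12,1]$. Its $k$-fold composition is $T^k$, and $T^0$ is the identity.

- The $\ell^1$-distance to a cube $Q=\prod_{i=1}^d[l_i,r_i]$ is
$$
\rho_Q(\boldsymbol x)=\sum_{i=1}^d\big(\sigma(l_i-x_i)+\sigma(x_i-r_i)\big).
$$

- A network with layer sizes $N_0,\dots,N_{L+1}$, input and output included, has $\sum_{i=0}^L(N_i+1)N_{i+1}$ parameters. The counts of sub-networks placed side by side are added. This is how SYZ count; see Steps 2 and 4 of their Section B.2.

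- Since $|f-f(\boldsymbol 0)|\le\omega_f(\sqrt d)$, we can write $f=sg+b$ with $s,b$ as in (2) and a continuous $g:[0,1]^d\to[0,1]$. If $s=0$, take $g=0$. Then $s\,\omega_g=\omega_f$. Put
$$
\eta=\omega_g(\sqrt d\,2^{-n})+2^{-n}.
$$
The error bound in Theorems 2.1 and 2.2 equals $s(\eta+2^{-n})$, so it suffices to approximate $g$ within $\eta+2^{-n}$.

### A.2 Proof of Theorem 2.1

We need one lemma.

**Lemma A.1.** *For any $n,J\in\mathbb N^+$ and $y_1,\dots,y_J\in[0,1]$, there is $v\in[0,1]$ such that*
$$
|T^{n(J-j)}(v)-y_j|\le2^{-n}\qquad\text{for } j=1,\dots,J.
$$

*Proof.* The map $T$ sends each half of $[0,1]$ affinely onto $[0,1]$. By induction, $T^n$ sends each interval $[k2^{-n},(k+1)2^{-n}]$, $k=0,\dots,2^n-1$, affinely onto $[0,1]$. Put $u_0=0$. For $j=1,\dots,J$, take such an interval containing $y_j$ and choose $u_j$ in it with $T^n(u_j)=u_{j-1}$. Then $v=u_J$ satisfies $T^{n(J-j)}(v)=u_j$. ∎

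*Proof of Theorem 2.1.*

**Step 1: Construct $\phi_1$ and $\phi_2$.** Cut $[0,1]^d$ into $J=2^{d(n-1)}$ closed cubes $Q_j$ of side $2^{1-n}$, with centers $\boldsymbol c_j$. Put $\Lambda=d\,2^{n(p+1)}$ and define, independently of $f$,
$$
\phi_1(\boldsymbol x)=\sum_{j=1}^J\sigma\big(2^{-nj}-\Lambda\rho_{Q_j}(\boldsymbol x)\big)\in[0,1],\qquad
\phi_2(z_1,\dots,z_n)=T^{nJ}(4z_1).
$$
Let $E$ be the set of points of $[0,1]^d$ within distance $1/\Lambda$ of a cutting hyperplane. There are fewer than $d\,2^{n-1}$ such hyperplanes, so $E$ has measure at most $d\,2^n/\Lambda=2^{-np}$. A point of $Q_j\setminus E$ is farther than $1/\Lambda$ from every other cube. Hence $\phi_1=2^{-nj}$ on $Q_j\setminus E$.

**Step 2: Choose $\mathcal L$ and estimate the error.** Take $v$ from Lemma A.1 with $y_j=g(\boldsymbol c_j)$. Set $a_1=v/4<\frac13$ and $a_2=\dots=a_n=0$. Then $\phi:=\phi_2\circ\mathcal L\circ\phi_1=T^{nJ}(v\phi_1)$ takes values in $[0,1]$. Since $T(t/2)=t$ for $t\in[0,1]$,
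$$
\phi(\boldsymbol x)=T^{nJ}(2^{-nj}v)=T^{n(J-j)}(v)\qquad\text{for }\boldsymbol x\in Q_j\setminus E.
$$
This value is within $2^{-n}$ of $g(\boldsymbol c_j)$, and $\|\boldsymbol x-\boldsymbol c_j\|_2\le\sqrt d\,2^{-n}$. Thus $|\phi-g|\le\eta$ outside $E$, while $|\phi-g|\le1$ on $E$. Therefore
$$
\|\phi-g\|_{L^p([0,1]^d)}\le\eta+\|\mathbf 1_E\|_{L^p([0,1]^d)}\le\eta+2^{-n}.
$$

**Step 3: Count the parameters.** Each summand of $\phi_1$ has layer sizes $d,2d,1,1$, and hence $2d^2+4d+3\le3(d+1)^2$ parameters. As $(d+1)^2\le2^{d+2}$, the total for $\phi_1$ is at most $3(d+1)^2J\le2^{dn+4}$. The network $\phi_2$ has $nJ$ hidden layers of size $2$, so its count is
$$
2(n+1)+6(nJ-1)+3\le8nJ\le2^{dn+5}n.\qquad ∎
$$

### A.3 Proof of Theorem 2.2

Both uniform theorems follow from the next proposition, which is proved in Section A.5.

**Proposition A.2.** *Let $n\in\mathbb N^+$. There is a ReLU network $\Phi:\mathbb R^{d+1}\to\mathbb R$ with $(n+2)2^{dn}$ hidden layers, each of size at most $3d+2$, such that every continuous $g:[0,1]^d\to[0,1]$ admits $v\in[0,1]$ with*
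$$
|\Phi(\boldsymbol x,v)-g(\boldsymbol x)|\le\eta=\omega_g(\sqrt d\,2^{-n})+2^{-n}\qquad\text{for all }\boldsymbol x\in[0,1]^d.
$$

*Proof of Theorem 2.2.* If $n=1$, then $\eta+2^{-n}\ge1$ and the zero networks suffice. For $n\ge2$, take $\Phi$ and $v$ from Proposition A.2 and put
$$
\boldsymbol\phi_1(\boldsymbol x)=\big(\sigma(x_1),\dots,\sigma(x_d),1,0,\dots,0\big)\in\mathbb R^{3^d},\qquad
(a_1,\dots,a_n)=\big(\tfrac v4,\tfrac14,0,\dots,0\big).
$$
For $\boldsymbol x\in[0,1]^d$, the vector $\mathcal L\circ\boldsymbol\phi_1(\boldsymbol x)$ contains $x_1/4,\dots,x_d/4$ and $v/4$ in fixed positions. Let $\phi_2$ select these entries, multiply them by $4$, and apply $\Phi$. This changes only the first affine map of $\Phi$. Then $\phi_2\circ\mathcal L\circ\boldsymbol\phi_1=\Phi(\cdot,v)$ is within $\eta$ of $g$ on $[0,1]^d$.

The network $\boldsymbol\phi_1$ has $(d+1)(d+3^d)\le3^d2^{d+1}$ parameters, which is within the stated bound. The network $\phi_2$ has at most
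$$
(3^dn+1)(3d+2)+(n+2)2^{dn}(3d+3)(3d+2)\le(6+72)\,3^d2^{dn}n\le3^d2^{dn+8}n
$$
parameters. Here we used $3d+2\le3\cdot2^d$, $n+2\le2n$, and $(d+1)^2\le4\cdot3^d$. ∎

### A.4 Proof of Theorem 2.3

Choose $n$ with $3\lambda d^{\alpha/2}2^{-\alpha n}\le\varepsilon$, and put $\phi(\boldsymbol x,w)=\Phi(\boldsymbol x,2w)$. Given $f=sg+b$, take $v$ from Proposition A.2 and set $w=v/2\in[0,1)$. The error is at most
$$
s\eta=\omega_f(\sqrt d\,2^{-n})+2^{1-n}\omega_f(\sqrt d)\le3\lambda d^{\alpha/2}2^{-\alpha n}\le\varepsilon.\qquad ∎
$$

### A.5 Proof of Proposition A.2

**Step 1: Construct $\Phi$.** This time cut $[0,1]^d$ into $J=2^{dn}$ closed cubes $Q_j$ of side $2^{-n}$, with centers $\boldsymbol c_j$. On $[0,1]^{d+1}$, let
$$
\Phi(\boldsymbol x,v)=\max_{1\le j\le J}\sigma\big(T^{n(J-j)}(v)-2^{n+1}\rho_{Q_j}(\boldsymbol x)\big).
$$
To compute it, start from $u=v$ and $m=0$. For $j=J,J-1,\dots,1$, perform
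$$
m\leftarrow m+\sigma\big(u-2^{n+1}\rho_{Q_j}(\boldsymbol x)-m\big),\qquad\text{then}\qquad u\leftarrow T^n(u).
$$
Since $m+\sigma(t-m)=\max\{m,t\}$, the final value of $m$ is $\Phi(\boldsymbol x,v)$.

The $d+2$ entries of $(\boldsymbol x,u,m)$ are nonnegative, so one neuron carries each of them through a layer. The first update therefore takes two hidden layers, of sizes $3d+2$ and $d+3$. The second takes $n$ hidden layers of size $d+3$. This gives the stated architecture.

**Step 2: Estimate the error.** Take $v$ from Lemma A.1 with $y_j=g(\boldsymbol c_j)$, and fix $\boldsymbol x\in[0,1]^d$. A cube $Q_j$ containing $\boldsymbol x$ contributes a term of at least $g(\boldsymbol c_j)-2^{-n}\ge g(\boldsymbol x)-\eta$ to the maximum.

For the upper bound, suppose the $j$-th term is positive. Then $\rho_{Q_j}(\boldsymbol x)<2^{-n-1}$, so every coordinate of $\boldsymbol x-\boldsymbol c_j$ has absolute value at most $2^{-n}$. The term is therefore at most $g(\boldsymbol c_j)+2^{-n}\le g(\boldsymbol x)+\eta$. The terms equal to zero satisfy the same bound because $g\ge0$. Hence $|\Phi(\boldsymbol x,v)-g(\boldsymbol x)|\le\eta$. ∎
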